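\documentclass[12pt]{article}
\title{Two-stage Rooted Steiner Tree with Non-uniform Revocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{model}{Model}
\newcommand{\E}{\mathbf{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mst}{\mathrm{MST}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\lev}{\mathrm{level}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\Ball}{\mathrm{Ball}}

\begin{document}
\maketitle

\begin{abstract}
In two-stage optimization with recourse and revocation, a first-stage purchase can be sold back at the loss of a fraction $\sigma$ of its price. Jiang gave an $O(1/\sigma)$-approximation for rooted Steiner tree and asked how to handle ratios that differ from edge to edge. We let every edge have its own ratio $\sigma_e$ and its own inflation factor $\lambda_e$, both independent of the scenario. For rooted Steiner tree we give a randomized $O(\log^{3/2}(2\Gamma))$-approximation, where $\Gamma=\lambda_{\max}/(\lambda_{\min}\sigma_{\min})$. The algorithm needs only samples from the distribution, and runs in time polynomial in the input size and in $\lambda_{\max}/\sigma_{\min}$. Its ratio does not depend on the size of the graph or of the scenarios. Under uniform inflation it improves the dependence on $1/\sigma_{\min}$ exponentially.

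Assuming the Small-Set Expansion Hypothesis, we also show that no such improvement holds for all sub-additive problems. For rooted minimum cut with a fixed uniform $\sigma$, and with the inflation factor part of the input, the best possible ratio is $\Theta(1/\sigma)$ unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

\subsection{Recourse and revocation}
A company that builds a network before it knows its clients will regret some of its purchases. In the two-stage model with recourse, that money is lost. Jiang \cite{J} introduced a model in which the company may sell such items back and lose only a fraction $\sigma$ of their price. Equivalently, it pays the fraction $\sigma$ to reserve an item, and pays the rest if it uses the item.

Jiang matched the deterministic ratios for set cover and vertex cover, and obtained a constant ratio for facility location. For rooted Steiner tree the ratios in \cite{J} are of order $1/\sigma$, which is also what one gets by never revoking anything. So the guarantee is weakest where revocation is most useful. The paper ends with two questions. Can the ratios of the recourse model be matched? And how should one treat revocation ratios that are not uniform?

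Non-uniform prices cause difficulty even without revocation. With one inflation factor for all edges, the boosted sampling of Gupta, P\'al, Ravi and Sinha \cite{GPRS} gives a constant ratio for rooted Steiner tree. With edge-dependent inflation, Gupta, Hajiaghayi and Kumar \cite{GHK} gave a polylogarithmic ratio that grows with the number $n$ of vertices. They also showed that the problem inherits the $\Omega(\log\log n)$ hardness of cost-distance network design, and that it is as hard as Label Cover if prices may depend on the scenario.

When each scenario is one client or one pair of vertices, reservation is a form of non-uniform buy-at-bulk design. For $h$ requests, the ratio $O(\log h)$ is due to Meyerson, Munagala and Plotkin \cite{MMP} for a common root, and to Gholami and Hajiaghayi \cite{GH} for arbitrary pairs. Our scenarios are arbitrarily large sets, and the clients of one scenario share the payment for an edge. Barman, Chawla and Umboh \cite{BCU} studied this objective for $K$ given sets. They obtained the ratio $O(\log K)$ when all edges have the same prices and every vertex belongs to some set.

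\subsection{Our model}
We work with the reservation form of the problem.

\begin{model}[Rooted Steiner tree with non-uniform revocation]\label{m:tree}
The input is a connected undirected graph with a root $r$. Each edge $e$ has a price $\omega_e>0$, a ratio $\sigma_e\in(0,1]$ and an inflation factor $\lambda_e\ge1$. A black box supplies independent samples of a random vertex set $S$, the scenario. First we reserve an edge set $F_0$. After seeing $S$, we choose $F_1\subseteq F_0$ and an edge set $F_2$ so that $F_1\cup F_2$ connects $S$ to $r$. The cost to be minimized is
\[
\sum_{e\in F_0}\sigma_e\omega_e+\E\Big[\sum_{e\in F_1}(1-\sigma_e)\omega_e+\sum_{e\in F_2}\lambda_e\omega_e\Big].
\]
\end{model}
Edges of price zero can be contracted. Throughout, logarithms are to base 2 and
\[
\Gamma=\frac{\lambda_{\max}}{\lambda_{\min}\,\sigma_{\min}}.
\]

\subsection{Our result}
\begin{enumerate}
\item Model~\ref{m:tree} has a randomized $O(\log^{3/2}(2\Gamma))$-approximation whose running time is polynomial in the input size and in $\lambda_{\max}/\sigma_{\min}$ (Theorem~\ref{t:main}). Under uniform inflation the ratio is $O(\log^{3/2}(2/\sigma_{\min}))$, in place of $O(1/\sigma_{\min})$. This answers Jiang's second question for rooted Steiner tree.
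\item Two special cases do not involve revocation. For the rooted form of the problem in \cite{GHK}, the ratio is $O(\log^{3/2}(2\lambda_{\max}/\lambda_{\min}))$, with no dependence on $n$. For $K$ equally weighted multicast groups with a common root and unrelated fixed and per-group edge costs, we get the ratio $O(\log^{3/2}(2K))$ in polynomial time, however large the groups are (Corollary~\ref{c:groups}).
\item Assume the Small-Set Expansion Hypothesis, and fix a uniform $\sigma<1/20$. Rooted minimum cut with revocation, with the inflation factor part of the input, is NP-hard to approximate within any factor below $1/(20\sigma)$ (Theorem~\ref{t:cut}). Its recourse version has a constant ratio. This is a conditional negative answer to the first question, and it shows that the general $O(1/\sigma)$ method of \cite{J} is tight.
\end{enumerate}

The algorithm samples the distribution at $t=O(\log 2\Gamma)$ rates, and uses a different metric at each rate. Hierarchies of this kind appear in \cite{MMP,CK}. Section 2 shows that a new scenario can be connected by short climbs through the hierarchy. Section 3 builds one cheap network that supports all such climbs. Section 4 combines the two, and Section 5 treats cuts.

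Section 3 uses two earlier ideas. From \cite{GH} we take the idea of treating a whole climb as one hyperedge and growing balls in the resulting hypergraph, so that the number of levels is added to the stretch and does not multiply it. Their bounds depend on the number of requests. To avoid this, we use a different routing rule inside a ball, and we stop growing after $O(t)$ steps and join the remaining clusters by a short backbone. Our treatment of distance scales is in the spirit of the potential arguments for light spanners in \cite{CW,LS}. All that we need is proved below.

\section{Sampling at Many Rates}

\subsection{Two costs on each edge}
Replace each edge $e$ by two parallel edges, each with a \emph{reservation cost} $c$ and a \emph{length} $\ell$. One has $(c,\ell)=(\sigma_e\omega_e,(1-\sigma_e)\omega_e)$. The other has $(c,\ell)=(0,\lambda_e\omega_e)$ and is called \emph{free}. For an edge set $H$, let $\St_H(S)$ be the least length of a tree in $H$ containing $S\cup\{r\}$. Model~\ref{m:tree} is exactly the problem of minimizing
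\[
c(H)+\E[\St_H(S)].
\]
Fix an optimal $H^*$, and for each $S$ a shortest such tree $T^*(S)\subseteq H^*$. Write
\[
C=c(H^*),\qquad W=\E[\ell(T^*(S))],\qquad \opt=C+W.
\]

\subsection{Levels}
Let $\Lambda$ be the least power of two exceeding $\lambda_{\max}/\sigma_{\min}$. Let $M$ be the least power of two with $M\ge1/\sigma_{\min}$, and $N$ the greatest with $N\le\lambda_{\min}$. List the powers of two in $[1,\Lambda]$, omitting every $\mu$ with $M<\mu<N$, as
\[
\Lambda=\mu_0>\mu_1>\dots>\mu_t=1.
\]
Then $1\le t\le\log M+\log(\Lambda/N)+1\le2\log\Gamma+4$. The levels $1,\dots,t$ split into at most two \emph{runs} of consecutive levels, within each of which $\mu_i$ halves at every step.

Let $d_i$ be the shortest-path metric for the edge weights $\mu_ic+\ell$. We have $d_0\ge d_1\ge\dots\ge d_t$. A path of weight $x$ at level $i$ has reservation cost at most $x/\mu_i$ and length at most $x$. Since $\Lambda\sigma_e\ge\lambda_e$, shortest paths for $d_0$ can be taken to use only free edges. We also have
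\begin{equation}\label{e:step}
d_i/\mu_i\le 2\,d_{i-1}/\mu_{i-1}\qquad(1\le i\le t).
\end{equation}
This is immediate if $\mu_{i-1}=2\mu_i$. Otherwise $\mu_{i-1}=N$ and $\mu_i=M$. Let $d$ be the metric of the original graph with weights $\sigma_e\omega_e$. Then $M\sigma_e\ge1$ gives $d_i/M\le2d$, and $\lambda_e\ge N\sigma_e$ gives $d_{i-1}/N\ge d$.

\subsection{The samples}
Put $s=\lceil\sqrt t\,\rceil$. Draw independent scenarios $S_1,\dots,S_{s\Lambda}$ and let
\[
Y_i=\{r\}\cup S_1\cup\dots\cup S_{s\mu_i}\qquad(0\le i\le t),
\]
so that $Y_0\supseteq\dots\supseteq Y_t$. Write $\mst_i(Y)$ for the weight of a minimum spanning tree of $Y$ in the metric $d_i$. Our reservations will be charged to
\[
\Phi=\mst_t(Y_t)+\sum_{i=1}^t\mst_i(Y_{i-1})/\mu_i .
\]

\begin{lemma}\label{l:phi}
$\E[\Phi]\le(4t+2)(C+sW)$.
\end{lemma}
\begin{proof}
The trees $T^*(S_k)$ with $k\le s\mu_i$ together connect $Y_i$. Their union has reservation cost at most $C$ and expected length at most $s\mu_iW$. A minimum spanning tree weighs at most twice a Steiner tree, so $\E[\mst_i(Y_i)]/\mu_i\le2(C+sW)$. Now use $\mu_t=1$ for the first term of $\Phi$, and \eqref{e:step} for the others.
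\end{proof}

The second-stage cost will be charged to the quantities
\[
\rho(u,v)=\max_{0\le i\le t}\ \min\Big\{d_i(u,v),\ \max\{d_i(u,Y_i),d_i(v,Y_i)\}\Big\}.
\]
Thus at every level, either $u$ and $v$ are within $\rho(u,v)$ of each other, or both are within $\rho(u,v)$ of the sample.

For a scenario $S$, order $S\cup\{r\}$ by first visit in a depth-first traversal of $T^*(S)$. Let $\mathcal P(S)$ be the set of consecutive pairs. These pairs are used only in the analysis.

\begin{lemma}\label{l:rho}
If $S$ is a scenario independent of the samples, then
\[
\E\Big[\sum_{(u,v)\in\mathcal P(S)}\rho(u,v)\Big]\le4W+\frac{4(t+1)}{s}\,C .
\]
\end{lemma}
\begin{proof}
Regard each edge as a segment along which $c$ and $\ell$ are spread evenly, and extend $d_i$ to the points of these segments. Let $V_i$ be the set of points of $H^*$ that are strictly closer in $d_i$ to $S$ than to each of $S_1,\dots,S_{s\mu_i}$. The corresponding sets for these $s\mu_i+1$ scenarios are disjoint and identically distributed. Hence
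\begin{equation}\label{e:vor}
\E[c(V_i)]\le C/(s\mu_i).
\end{equation}

Take $(u,v)\in\mathcal P(S)$, and let $P$ be the $u$--$v$ path in $T^*(S)$. Put $a_i(u)=\min\{d_i(u,v),d_i(u,Y_i)\}$. Let $Q_i(u)$ consist of the points of $P$ whose distance from $u$ along $P$, in the weights of level $i$, is less than $a_i(u)/2$. Then
\[
a_i(u)=2\ell(Q_i(u))+2\mu_i\,c(Q_i(u)).
\]
Every point of $Q_i(u)$ is strictly closer to $u$ than to $Y_i$. Also $Q_i(u)$ is empty if $u=r$. So $Q_i(u)\subseteq P\cap V_i$. The same holds at the end $v$, and therefore
\[
\rho(u,v)=\max_i\max\{a_i(u),a_i(v)\}\le2\ell(P)+2\sum_{i=0}^t\mu_i\,c(P\cap V_i).
\]
Each edge of $T^*(S)$ lies on at most two of the paths $P$. The sum over all pairs is thus at most $4\ell(T^*(S))+4\sum_i\mu_ic(V_i)$, and \eqref{e:vor} finishes the proof.
\end{proof}

The point of Lemma~\ref{l:rho} is that $W$ is paid once, and not once for each level.

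\section{One Network for All Levels}

In this section the samples are fixed. A \emph{scale} is a number $8^j$ with $j$ an integer. For $1\le a\le b\le t$, a \emph{ladder} of scale $\delta$ on the levels $a,\dots,b$ is a sequence of vertices $(x_{a-1},x_a,\dots,x_b)$ such that, for $a\le i\le b$,
\[
x_{i-1},x_i\in Y_{i-1}\qquad\text{and}\qquad d_i(x_h,x_i)\le\delta\quad\text{for all }a-1\le h<i.
\]
The pair $(x_{i-1},x_i)$ is its \emph{rung} $i$. For $B\subseteq H$, let $d_{H/B}$ be the distance in $H$ under the lengths $\ell$, with the edges of $B$ given length zero.

Given a list of ladders, we want $B\subseteq H$ with $c(H)+\ell(B)=O(\Phi)$, such that the ends of each ladder of scale $\delta$ are at $d_{H/B}$-distance $O(t\delta)$. We call $B$ the \emph{backbone}. Every scenario will be able to afford all of it.

\subsection{One level, all scales}
The number of scales is not bounded in terms of $t$, so we cannot spend $\Phi$ on each of them. The next lemma divides the budget of one level among the scales.

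\begin{lemma}\label{l:scales}
Consider a graph with positive edge weights $w$ and shortest-path metric $d$, a connected subgraph $F$ containing a vertex set $Y$, and a finite range of consecutive scales. In time polynomial in the input and the number of scales, one can find a subgraph $K$ and sets $A(\delta)\subseteq Y$ with
\[
w(K)\le2w(F),\qquad\sum_\delta\delta\,|A(\delta)|\le2w(F),
\]
and with the following property. If $x,y\in Y$ and $d(x,y)\le\delta$, then either $d_K(x,y)\le44\delta$, or each of $x,y$ is within $d_K$-distance $44\delta$ of $A(\delta)$. Here $d_K$ is the distance in $K$ under $w$.
\end{lemma}
\begin{proof}
Regard edges as segments. We go through the scales in increasing order. We maintain $K$, an auxiliary tree $\tau$ whose edges are also segments, and a map from $\tau$ to $K$ that does not increase distances. Each $y\in Y$ has an \emph{anchor} $\bar y\in\tau$. The invariant is that, when scale $\delta$ begins, $y$ is within $d_K$-distance $\delta$ of the image of $\bar y$. Initially $K=F$, $\tau$ is a spanning tree of $F$, and $\bar y=y$.

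If $\tau$ has diameter at most $2\delta$, then all of $Y$ has $d_K$-diameter at most $4\delta$. We then take $A$ empty at this and all later scales, and stop. Otherwise we perform three steps.

\emph{Trimming.} Replace $\tau$ by the set of midpoints of its paths of length $2\delta$. This is a subtree with more than one point, and every old point is within $\delta$ of it. Each of its leaves has lost a hanging path of length $\delta$, and these paths are disjoint. Call its leaves and branch points \emph{special}. A tree has fewer branch points than leaves, so the length of $\tau$ has dropped by at least $\delta/2$ for each special point. Move each anchor to the nearest remaining point. Each $y$ is now within $2\delta$ of the image of its anchor.

\emph{Marking.} Call an ordered pair $(x,y)$ of vertices of $Y$ \emph{bad} if $d(x,y)\le\delta$ and $\bar x,\bar y$ are more than $20\delta$ apart in $\tau$. If $d(x,y)\le\delta$ and the pair is not bad, then $d_K(x,y)\le24\delta$. Choose a maximal list of bad pairs $(x_1,y_1),\dots,(x_m,y_m)$ such that the points $\bar x_j$ are more than $20\delta$ from each other and from all special points. Mark the special points and the $\bar x_j$. For each marked point that is within $20\delta$ of some anchor, put one vertex with such an anchor into $A(\delta)$.

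Badness is symmetric. So by maximality both anchors of any bad pair are within $20\delta$ of marked points. Both vertices of the pair are then within $2\delta+20\delta+20\delta+2\delta=44\delta$ of $A(\delta)$ in $K$.

\emph{Exchanging.} The open ball $I_j$ of radius $10\delta$ around $\bar x_j$ in $\tau$ is a segment. These segments are disjoint, and $\bar y_j\notin I_j$. Draw an arc $j\to j'$ if $\bar y_j\in I_{j'}$. This digraph has no loops and out-degrees at most one, so it is 3-colorable. Let $J$ be a largest color class, so that $|J|\ge m/3$.

For each $j\in J$, delete the two open halves of $I_j$ and keep $\bar x_j$. This leaves $2|J|+1$ components, of which $|J|$ are the single points $\bar x_j$. The points $\bar y_j$ with $j\in J$ lie in the other components. For each $j\in J$, add a shortest $x_j$--$y_j$ path to $K$, and join $\bar x_j$ to $\bar y_j$ by a new edge of length $5\delta$. Map this edge onto a walk in $K$ through $x_j$ and $y_j$ of length at most $2\delta+\delta+2\delta$. We now have a forest with $|J|+1$ components. Restore $|J|$ of the deleted halves to make it a tree.

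The length of $\tau$ has dropped by $(10\delta-5\delta)|J|\ge5\delta m/3$, while $w(K)$ has grown by at most $\delta|J|$. Move each anchor that lies in a deleted half to the nearer end of that half, a distance of at most $5\delta$. Each $y$ is within $7\delta$ of the image of its anchor, so the invariant holds for the scale $8\delta$.

At this scale, $\delta|A(\delta)|$ is at most twice the drop in the length of $\tau$, and the growth of $w(K)$ is at most that drop. The drops add up to at most $w(F)$. Each scale adds $O(|Y|)$ vertices to $\tau$, so the procedure runs in polynomial time.
\end{proof}

For each $i=1,\dots,t$, apply the lemma with $w=\mu_ic+\ell$ and $Y=Y_{i-1}$. Take for $F$ a minimum spanning tree of $Y$ realized by shortest paths, and use a range of scales that includes those of all the given ladders. Call the results $K_i$ and $A_i(\delta)$, and put every $K_i$ into $H$. Then
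\begin{equation}\label{e:budget}
\sum_ic(K_i)\le2\Phi,\qquad\sum_\delta\sum_i\frac{\delta}{\mu_i}\,|A_i(\delta)|\le2\Phi .
\end{equation}
Distances in $K_i$ are measured in the weights of level $i$. They bound both the length $\ell$ and the distance $d_i$ from above.

\subsection{One scale, all levels}
A ladder whose levels meet both runs can be cut into two ladders. So we assume that each ladder lies in one run. Fix a scale $\delta$ and a run, and consider only their ladders.

A \emph{node} of level $i$ is a vertex of $A_i(\delta)$, labelled with $i$, for $i$ in the run. Its \emph{budget} is $\delta/\mu_i$. Rung $i$ of a ladder is \emph{closed} if its ends are within $44\delta$ in $K_i$, and \emph{open} otherwise. For an open rung $i$, Lemma~\ref{l:scales} gives a node of level $i$ within $44\delta$ of $x_{i-1}$ in $K_i$, its \emph{lower node}, and one within $44\delta$ of $x_i$, its \emph{upper node}. The nodes of a ladder are the lower and upper nodes of its open rungs.

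By following closed rungs, each end of a ladder reaches a node of that ladder within length $O(t\delta)$ in $H$. If there is no open rung, the two ends reach each other in this way. So it suffices to bring any two nodes of the same ladder to $d_{H/B}$-distance $O(t\delta)$. We view each ladder as a hyperedge on its nodes.

Let $z$ be a node of a ladder $L$, of level at most $i$. Let $z'$ be another node of $L$ of level at most $i$, or the vertex $x_i$ of $L$. The definition of a ladder and the monotonicity of the metrics give
\begin{equation}\label{e:link}
d_i(z,z')\le44\delta+\delta+44\delta=89\delta .
\end{equation}
We call a $d_i$-shortest path between them a \emph{link of level $i$}. It has length at most $89\delta$ and reservation cost at most $89\delta/\mu_i$.

A node cannot afford links far above its own level, so a route must climb one level at a time. If it had to climb afresh in every hyperedge, we would lose a factor $t$. The next lemma avoids this by never descending faster than it makes progress.

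\begin{lemma}\label{l:route}
Consider a hypergraph formed by some of the ladders, on a node set $U$ that contains all their nodes. Let $Z\subseteq U$, and suppose that every node is at most $D$ hyperedges away from $Z$. One can add edges to $H$, at a reservation cost of $O(1)$ times the budget of $U$, so that each node has a path of length $O((D+t)\delta)$ to a node of $Z$ in its own component of the hypergraph.
\end{lemma}
\begin{proof}
Let $\dep(z)$ be the hypergraph distance from $z$ to $Z$, and put
\[
f(z)=2\,\dep(z)-\lev(z).
\]
We give every node $z\notin Z$ a successor in its component, and a path to that successor.

Let $i=\lev(z)$, and let $z=z_0,z_1,\dots,z_p\in Z$ be a shortest hypergraph path. Let $k\ge1$ be the first index with $\lev(z_k)\ge i-k$, or $k=p$ if there is none. For $1\le h<k$, both $z_{h-1}$ and $z_h$ have level at most $i-h+1$. We join them by a link whose level is the larger of their levels. It costs at most $89\cdot2^{-(h-1)}\delta/\mu_i$. We then add one link of level $i$ from $z_{k-1}$, chosen below. The total reservation cost is at most $267\delta/\mu_i$, a constant times the budget of $z$.

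\emph{Case 1: $\lev(z_k)\le i$.} Link $z_{k-1}$ to $z_k$, and make $z_k$ the successor. The path has length at most $89k\delta$. If $z_k\in Z$, this is at most $89D\delta$. Otherwise $\lev(z_k)\ge i-k$, and $f$ drops by at least $2k-k=k$.

\emph{Case 2: $\lev(z_k)>i$.} Let $L$ be the ladder that joins $z_{k-1}$ to $z_k$. Since $\lev(z_{k-1})\le i<\lev(z_k)$, it has a vertex $x_i$. Link $z_{k-1}$ to $x_i$. Let $i'>i$ be the first open rung of $L$ after rung $i$; it exists because of $z_k$. Make its lower node $z'$ the successor. The rungs $i+1,\dots,i'-1$ are closed, so $H$ already has a path of length at most $44(i'-i)\delta$ from $x_i$ to $z'$. The whole path has length at most $89(k+i'-i)\delta$. As $z'$ and $z_k$ both lie in $L$, we have $\dep(z')\le\dep(z)-k+1$. So $f$ drops by at least
\[
2(k-1)+(i'-i)\ge(k+i'-i)/2 .
\]

Now follow successors until $Z$ is reached. Every step, except possibly the last, strictly lowers $f$ and has length at most $178\delta$ times the drop. The last step obeys the same bound or has length at most $89D\delta$. Since $-t\le f\le2D$, the total length is $O((D+t)\delta)$.
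\end{proof}

\subsection{Clusters and the backbone}
Keep the scale and the run fixed. Let the run consist of the levels $a,\dots,b$, let $\Pi$ be the total budget of its nodes, and put $R=2t$. We use the classical ball-growing method \cite{A}, stopped at radius $R$. Balls are taken in the hypergraph of the remaining nodes and ladders.

Suppose that, for some remaining node $z$ and some integer $0\le k<R$, the budget of $\Ball(z,k+1)$ is at most twice that of $\Ball(z,k)$. Apply Lemma~\ref{l:route} to the remaining ladders that meet $\Ball(z,k)$, with $U=\Ball(z,k+1)$ and $Z=\{z\}$. All nodes of these ladders are then within length $O(t\delta)$ of $z$. Delete these ladders and the nodes of $\Ball(z,k)$. No remaining ladder contains a deleted node. Repeat this as long as possible. Each round is paid for by the budget that it deletes, so the total reservation cost is $O(\Pi)$.

Afterwards every ball of radius $R$ has budget at least $2^R\delta/\mu_a$, because $\delta/\mu_a$ is the smallest budget of a node. Let $Z$ be a maximal set of remaining nodes at pairwise distance more than $2R$. Their balls of radius $R$ are disjoint, so
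\begin{equation}\label{e:few}
|Z|\,\delta/\mu_a\le2^{-R}\,\Pi .
\end{equation}
Apply Lemma~\ref{l:route} to the whole remaining hypergraph, with this $Z$ and $D=2R$. This costs $O(\Pi)$.

It remains to connect the nodes of $Z$ within each component. Every node is within distance $2R$ of $Z$. So this can be done by a forest on $Z$ whose edges join nodes at hypergraph distance at most $4R+1$. Realize each forest edge by a $d_t$-shortest path, and put these paths into both $H$ and $B$. By \eqref{e:link}, the ends of a forest edge are within $89(4R+1)\delta$ in $d_b$. By \eqref{e:step},
\[
d_t\le2^{t-b}\,d_b/\mu_b=2^{t-a}\,d_b/\mu_a .
\]
The weights of level $t$ are $c+\ell$. By \eqref{e:few}, the reservation cost plus the length of the new paths is therefore at most
\[
89(4R+1)\,2^{t-R}\,\Pi=O(\Pi).
\]
Any two nodes of a remaining ladder are now at $d_{H/B}$-distance $O(t\delta)$.

We do this for every scale and both runs. By \eqref{e:budget}, the budgets $\Pi$ add up to at most $2\Phi$. We have proved the following.

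\begin{lemma}\label{l:net}
Given a list of ladders, one can find in polynomial time $B\subseteq H$ with $c(H)+\ell(B)=O(\Phi)$, such that the ends of every listed ladder of scale $\delta$ are at $d_{H/B}$-distance $O(t\delta)$.
\end{lemma}

\section{The Rooted Steiner Tree Problem}

\subsection{The algorithm}
\begin{enumerate}
\item Draw the samples of Section 2. For each vertex $u$ and each $i$, let $q_i(u)$ be a $d_i$-nearest vertex of $Y_i$.
\item For each pair $u\ne v$ with $\rho(u,v)>0$, let $j$ be the least level with $d_j(u,v)\le\rho(u,v)$, or $j=t+1$ if there is none. Let $\delta$ be the least scale with $\delta\ge3\rho(u,v)$.
\begin{itemize}
\item If $j\ge2$, list $(q_0(u),\dots,q_{j-1}(u))$ and $(q_0(v),\dots,q_{j-1}(v))$ as ladders of scale $\delta$ on the levels $1,\dots,j-1$.
\item If $1\le j\le t$, list $(q_{j-1}(u),q_{j-1}(v))$ as a ladder of scale $\delta$ on the single level $j$.
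\end{itemize}
\item Build $B\subseteq H$ by Lemma~\ref{l:net}. Add to both a minimum spanning tree of $Y_t$ in $d_t$, realized by shortest paths. Add all free edges to $H$, and reserve $H$.
\item When $S$ is revealed, use a 2-approximate Steiner tree for $S\cup\{r\}$ in $H$ under the lengths $\ell$.
\end{enumerate}

\subsection{Analysis}
First we check that Step 2 lists ladders. Write $\rho=\rho(u,v)$. For $i<j$ we have $d_i(u,v)>\rho$, so both $d_i(u,q_i(u))$ and $d_i(v,q_i(v))$ are at most $\rho$. The metrics decrease with the level. Hence $d_i(q_h(u),q_i(u))\le2\rho$ for $h<i<j$, and likewise for $v$. If $1\le j\le t$, we also have $d_j(q_{j-1}(u),q_{j-1}(v))\le3\rho$. The membership conditions hold because the sets $Y_i$ are nested.

Next we claim that, for all vertices $u\neq v$,
\begin{equation}\label{e:stretch}
d_{H/B}(u,v)\le O(t)\,\rho(u,v).
\end{equation}
If $\rho=0$, then $u,v\in Y_t$, and $B$ joins them. If $j=0$, free edges join them within length $\rho$. Otherwise, go from $u$ to $q_0(u)$ and from $v$ to $q_0(v)$ on free edges, within length $\rho$ each. By Lemma~\ref{l:net} we can continue to $q_{j-1}(u)$ and $q_{j-1}(v)$ within distance $O(t\delta)$. These two vertices are within $O(t\delta)$ of each other, by the same lemma if $j\le t$, and by the tree on $Y_t$ if $j=t+1$. As $\delta<24\rho$, this proves \eqref{e:stretch}.

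The tree added in Step 3 has $c+\ell$ at most $\Phi$, so we still have $c(H)+\ell(B)=O(\Phi)$. The backbone and the paths given by \eqref{e:stretch} for the pairs of $\mathcal P(S)$ connect $S$ to the root. Thus
\[
\St_H(S)\le\ell(B)+O(t)\sum_{(u,v)\in\mathcal P(S)}\rho(u,v).
\]
By Lemmas~\ref{l:phi} and~\ref{l:rho}, the expected cost of the algorithm is at most
\[
\E[c(H)+2\St_H(S)]=O\big(t(C+sW)\big)+O\big(t(W+tC/s)\big)=O(t^{3/2})\,\opt ,
\]
since $s=\lceil\sqrt t\,\rceil$. There are $O(n^2)$ ladders, and the number of scales is polynomial in the length of the input. This gives our main result.

\begin{theorem}\label{t:main}
In the black-box model, rooted Steiner tree with edge-dependent, scenario-independent revocation ratios and inflation factors has a randomized algorithm of expected cost $O(\log^{3/2}(2\Gamma))\,\opt$. It draws $O(\sqrt{\log(2\Gamma)}\cdot\lambda_{\max}/\sigma_{\min})$ samples and runs in time polynomial in this number and the input size.
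\end{theorem}

\subsection{Multicast groups with a common root}
Suppose that a graph has nonnegative fixed costs $f_e$ and per-group costs $g_e$, and that we are given a root and $K$ vertex sets. We want trees $T_1,\dots,T_K$ connecting the sets to the root that minimize $f(\bigcup_kT_k)+\sum_kg(T_k)$.

Contract the edges with $f_e+g_e=0$. Let the scenario be uniform over the $K$ sets, and choose the parameters of Model~\ref{m:tree} so that
\[
\sigma_e\omega_e=f_e+g_e,\qquad(1-\sigma_e)\omega_e=Kg_e,\qquad\lambda_e=K .
\]
Then $\Gamma\le K+1$. Reserving the union of any trees $T_k$ gives a two-stage solution of at most twice their cost. Conversely, the $K$ trees used by a two-stage solution cost no more than that solution. Indeed, a reservation pays at least $f_e$, and the use of a reserved edge in one scenario contributes $g_e$ to the expectation. A recourse purchase in one scenario contributes $\omega_e\ge f_e+g_e$.

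\begin{corollary}\label{c:groups}
For $K$ equally weighted groups with a common root, this problem has a randomized polynomial-time $O(\log^{3/2}(2K))$-approximation.
\end{corollary}

\section{The Rooted Minimum Cut Problem}

One may ask whether Theorem~\ref{t:main} is an instance of a general method for sub-additive problems. The following problem shows, conditionally, that it is not.

\begin{model}[Rooted minimum cut with revocation]\label{m:cut}
The input is an undirected graph with edge prices and a root $r$, one inflation factor $\lambda$, and an explicit distribution on single vertices $v\ne r$. All edges have the same ratio $\sigma$. The stages and the cost are as in Model~\ref{m:tree}, except that deleting $F_1\cup F_2$ must separate $v$ from $r$.
\end{model}

Without revocation, this problem has a constant-factor approximation \cite{GGPRS}. Buying outright everything that a solution reserves multiplies its cost by at most $1/\sigma$. So, as observed in general in \cite{J}, ignoring revocation gives the ratio $O(1/\sigma)$.

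\subsection{The assumption}
Normalize a weighted graph so that its weighted degrees $\pi(v)$ are positive and sum to 1. The \emph{expansion} of a vertex set $X$ is the weight of the edges leaving $X$, divided by $\pi(X)$. The Small-Set Expansion Hypothesis \cite{RS} says that for every $\eta>0$ there is a $\beta>0$ for which the following is NP-hard: to distinguish graphs with a set of measure $\beta$ and expansion at most $\eta$ from graphs in which all sets of measure $\beta$ have expansion at least $1-\eta$.

We use a result of Raghavendra, Steurer and Tulsiani \cite[Theorem 3.5; see also Remark 3.4 and Corollary 3.6]{RST}. There is an absolute constant $\kappa>0$ such that, under the hypothesis, for every integer $q\ge2$ and every sufficiently small $\epsilon>0$, it is NP-hard to distinguish these two cases.
\begin{itemize}
\item \emph{Yes:} the vertices split into $q$ parts, each of measure $1/q$ and expansion at most $2\epsilon$.
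\item \emph{No:} every set of measure in $[1/4,1/2]$ has expansion at least $\kappa\sqrt\epsilon$.
\end{itemize}

\subsection{The reduction}
Take $q=\lceil1/\sigma\rceil$, and take $\epsilon$ small enough that also $\sqrt\epsilon\le\min\{1,\kappa\sigma\}$. Given such a graph $G$, use its weights as prices. Add a root, joined to each vertex $v$ by an edge of price $\epsilon\pi(v)$. Let the scenario be $v$ with probability $\pi(v)$. Choose $\lambda$ so that $\lambda\pi(v)\omega_e\ge1$ for all $v$ and $e$.

In the Yes case, reserve the root edges and the edges between parts. Each of these two sets has total price at most $\epsilon$. In scenario $v$, pay for the edges that leave the part containing $v$, including its root edges. Their price is at most $3\epsilon/q$. Hence
\[
\opt\le2\sigma\epsilon+3\epsilon/q\le5\sigma\epsilon .
\]

In the No case, we show that every solution costs at least $\epsilon/4$. A solution that ever uses recourse costs at least 1, so assume that it does not. Delete the reserved edges from $G$.

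Suppose first that every component has measure at most $1/2$. Then some union of components has measure in $[1/4,1/2]$: take one component in that range if there is one, and otherwise add components until the measure reaches $1/4$. All edges of $G$ leaving this union are reserved, at a cost of at least $\sigma\kappa\sqrt\epsilon/4\ge\epsilon/4$.

Otherwise some component $X$ has measure more than $1/2$, and it stays connected in every scenario. Whenever $v\in X$, all root edges of $X$ must be cut. They have price more than $\epsilon/2$, and this happens with probability more than $1/2$. The cost is at least $\sigma\epsilon/2+(1-\sigma)\epsilon/4\ge\epsilon/4$.

The two cases differ by a factor of at least $1/(20\sigma)$, which proves the following.

\begin{theorem}\label{t:cut}
Assume the Small-Set Expansion Hypothesis. For every fixed $\sigma\in(0,1/20)$, Model~\ref{m:cut}, with $\lambda$ part of the input, is NP-hard to approximate within any factor less than $1/(20\sigma)$. Ignoring revocation achieves the ratio $O(1/\sigma)$.
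\end{theorem}

\section{Concluding Remarks}
Rooted Steiner tree and rooted minimum cut both have constant ratios in the recourse model with uniform inflation. Revocation separates them. The first loses at most a polylogarithmic factor in $1/\sigma_{\min}$, even with a different ratio on every edge. The second, under the Small-Set Expansion Hypothesis, loses the full factor $1/\sigma$ with a single ratio.

We do not claim that the exponent $3/2$ is optimal. It comes from balancing the $s$-fold oversampling in Lemma~\ref{l:phi} against the sum over levels in Lemma~\ref{l:rho}, while the network of Section 3 has stretch only $O(t)$. Our proof also uses the common root to connect each $Y_i$ cheaply, so it does not cover Steiner forest.

\end{document}
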